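\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand\vec{\mathbf}
\newcommand{\ex}{\mathrm{ex}}

\title{\bf How Many Levels of Reasoning Matter\\ in Plurality Voting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the cognitive hierarchy of Elkind, Grandi, Rossi and Slinko, level-0 voters are sincere, level-1 voters best respond to sincere voting, and level-2 voters cast ballots that are undominated against the lower levels. We continue the hierarchy upwards and ask when further reasoning stops producing new ballots. We answer this question for Plurality with $m$ candidates and a fixed tie-breaking order. At every manipulable profile the hierarchy stabilises after $O(m)$ levels, whatever the number of voters, and $m-2$ levels can be necessary. The bound depends on each voter allowing for the possibility that others are sincere. In the level-$k$ model, where each voter best responds to the level just below his own and is sincere when indifferent, a candidate may first win at level $2^{\Omega(m)}$, even with $O(m)$ voters. In that model it is PSPACE-complete to decide whether a given candidate wins at some level.
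\end{abstract}

\section{Introduction}\label{sec:intro}
Five members of a reading group are picking next month's book. Each names one title, and the most popular title is chosen. They know each other's tastes well. One of them notices that his favourite cannot win, and considers backing his second choice. Another foresees this and adjusts his own vote. A third foresees the adjustment. Does this reasoning keep suggesting new votes, or does it soon run out of things to say?

By the theorem of \citet{Gib73} and \citet{Sat75}, the first step of such reasoning sometimes pays off under every onto, non-dictatorial rule with at least three candidates. The following example shows that later steps can matter as well.

\begin{example}\label{ex:intro}
Consider the profile in Table~\ref{tab:intro} under Plurality, with tie-breaking order $a>b>c>d>e$. The sincere winner is $a$. If each voter takes the others to be sincere, then voter 2 votes for $c$, and voters 3, 4 and 5 vote for $b$.

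\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
voter 1&voter 2&voter 3&voter 4&voter 5\\
\midrule
$a$&$b$&$c$&$d$&$e$\\
$b$&$c$&$b$&$b$&$b$\\
$c$&$a$&$d$&$e$&$a$\\
$d$&$d$&$a$&$a$&$c$\\
$e$&$e$&$e$&$c$&$d$
\end{tabular}
\caption{Candidate $e$ can win only after three steps of reasoning.}\label{tab:intro}
\end{table}

Let voter 3 think one step further. If everybody else is sincere, a ballot for $c$ is wasted. If voter 2 alone switches to $c$, a ballot for $b$ is wasted. A ballot for $d$ elects $d$ in both cases, and it is undominated.

Now let voter 4 think one step further still. He compares the case where everybody else is sincere with the case where voters 2 and 3 switch to $c$ and $d$, and he finds the same reason to vote for $e$. With fewer steps of reasoning, nobody but voter 5 would vote for $e$.
\end{example}

There are two standard models of reasoning in steps. In the \emph{level-$k$ model} \citep{SW94,Nag95}, a player believes that everybody else is exactly one level below him. In the \emph{cognitive hierarchy} \citep{CHC04}, he allows for all lower levels. \citet{EGRS17} adapt the latter to voting. They take level 0 to be sincere, and they replace expected utility by weak dominance. They prefer the cognitive hierarchy because real electorates contain ideological voters, who are sincere no matter what. They also stop at level 2, on behavioural grounds.

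We ask what is lost by stopping. The \emph{depth} of an election is the last level at which some voter has a ballot that he has at no lower level. How large can the depth be? With $n$ voters and $m$ candidates, counting ballots gives an upper bound of $n(m-1)$ for the cognitive hierarchy. One might expect the depth to grow with $n$, since every voter is a potential link in a chain of inferences.

Our first main result is that, under Plurality, it does not. At every profile that admits a manipulation, the depth of the cognitive hierarchy is at most a constant times the number of candidates within one vote of winning (Theorem~\ref{thm:upper}). This is optimal up to the constant: in arbitrarily large electorates, a candidate may be able to win only if some voter reaches level $m-2$ (Theorem~\ref{thm:lower}).

Our second main result is that the level-$k$ model behaves very differently. Assume that voters are sincere whenever this is a best response. Then the depth can be exponential in $m$, and deciding whether a given candidate wins at some level is PSPACE-complete (Theorem~\ref{thm:levelk}).

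The gap has a simple cause. At manipulable profiles, responding to all lower levels is the same as responding to the previous level together with level 0 (Corollary~\ref{cor:nested}). Thus it is exactly the belief that others might be ideological that reduces the worst-case depth from exponential to linear. This gives a mathematical argument for a modelling choice that Elkind et al.\ made for empirical reasons.

\subsection{Related work}
The closest work is that of \citet{EGRS17}. They recognise level-2 strategies under Plurality by network flows, and they prove hardness results for $k$-approval with $k\ge4$. They suggest defining higher levels, and expect their Plurality algorithm to extend to them; Corollary~\ref{cor:poly} confirms that higher levels are tractable. They do not ask how many levels are needed, and we know of no earlier answer to this question. \citet{GHRS17} study equilibria of games among manipulators, and \citet{Sma19} studies manipulability under higher-order reasoning. Weak dominance also underlies the local dominance model \citep{MLR14,Mei15}, where the states that a voter considers possible are determined by their distance from a poll.

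The level-$k$ model is a form of iterative voting in which all voters move at once. \citet{MPRJ10} observe that simultaneous moves, and also a bias towards sincerity, can cause cycles. If voters move one at a time and always vote for the new winner, then Plurality converges within $m^2n^2$ steps \citep{MPRJ16}. For sequential dynamics, \citet{ROLMR15} show that reachability of a given equilibrium is NP-complete. \citet{WBW26} study a different synchronous Plurality process, with cardinal utilities, and obtain three-candidate cycles whose length is linear in the size of the electorate.

PSPACE-completeness is known for best-response dynamics in graphical games \citep{FP08}, and for subgame-perfect equilibria of sequential Plurality voting with abstention and restricted ballots \citep{Elk26}. Our hardness result concerns a deterministic process that starts from sincere ballots. Its input is an ordinary preference profile, with no weights, fixed voters or restrictions on ballots.

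\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} defines the two hierarchies. Section~\ref{sec:structure} describes the undominated ballots at each level of the cognitive hierarchy, and Section~\ref{sec:ch} bounds its depth. Section~\ref{sec:levelk} treats the level-$k$ model. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Preferences and the Plurality Rule}
Let $C$ be a set of $m$ candidates and $[n]=\{1,\dots,n\}$ a set of voters. A \emph{profile} $V$ assigns to each voter $i$ a linear order $\succ_i$ over $C$. We write $t_i$ for his top candidate, and call $i$ a \emph{supporter} of $t_i$. A \emph{ballot} is a candidate, and the \emph{sincere} ballot of $i$ is $t_i$. Plurality elects the candidate with the most ballots, and breaks ties by a fixed linear order $>$.

As in \citet{MPRJ16}, we build tie-breaking into the scores. Fix numbers $\varepsilon(c)\in(0,1)$ such that $\varepsilon(c)>\varepsilon(d)$ whenever $c>d$. For a list of ballots $\vec x$, let $h_{\vec x}(c)$ be $\varepsilon(c)$ plus the number of ballots for $c$. The \emph{leader} at $\vec x$ is the candidate $b$ who maximises $h_{\vec x}$. A candidate $c$ is \emph{viable} at $\vec x$ if $h_{\vec x}(c)+1>h_{\vec x}(b)$; in particular, the leader is viable. Adding a ballot for $c$ to $\vec x$ elects $c$ if $c$ is viable, and elects the leader otherwise.

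For the list $\vec t=(t_1,\dots,t_n)$ we write $h=h_{\vec t}$. We denote its leader by $w$ and its set of viable candidates by $K$, and we set $\kappa=|K|$. The members of $K\setminus\{w\}$ are the \emph{competitive} candidates of \citet{EGRS17}. Note that $|h(b)-h(c)|<1$ for all $b,c\in K$.

\subsection{Strategic Voting}
Voter $i$ is a \emph{manipulator} if some ballot gives him a better outcome than $w$ when the others are sincere. If $t_i\ne w$, then the leader at $\vec t_{-i}$ is $w$ and the viable set is $K\setminus\{t_i\}$. Hence $i$ is a manipulator if and only if $t_i\neq w$ and his favourite candidate in $K\setminus\{t_i\}$ is not $w$. That candidate is then his unique best response. A profile is \emph{manipulable} if it has a manipulator; this implies $\kappa\ge2$.

Given a set of lists of the other voters' ballots, a ballot $d$ \emph{weakly dominates} a ballot $c$ for voter $i$ if $d$ yields an outcome at least as good for $i$ on every list, and a better one on some list. This relation is a strict partial order, so every dominated ballot is dominated by an undominated one.

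\section{The Model}\label{sec:model}
Each model specifies a set $L_i^\ell$ of \emph{level-$\ell$ strategies} for every voter $i$ and every $\ell\geq 0$. In both models $L_i^0=\{t_i\}$. The set $L_i^1$ consists of the best response of $i$ to $\vec t_{-i}$ if $i$ is a manipulator, and of $t_i$ otherwise. We write
\[
A_i^\ell=L_i^0\cup\dots\cup L_i^\ell .
\]

\begin{definition}
The \emph{depth} of a model at $V$ is the least $\ell$ such that $A_i^{\ell'}=A_i^\ell$ for all voters $i$ and all $\ell'\ge\ell$.
\end{definition}

\subsection{The Cognitive Hierarchy}
\begin{definition}\label{def:ch}
A \emph{scenario} for voter $i$ at \emph{stage} $\ell\ge0$ is a list $\vec x\in\prod_{j\ne i}A_j^\ell$. In the \emph{cognitive hierarchy}, for $\ell\ge1$, the set $L_i^{\ell+1}$ consists of the ballots that are not weakly dominated for $i$ over his scenarios at stage $\ell$.
\end{definition}

For $\ell=1$ these are the level-2 strategies of \citet{EGRS17}, in the game where no level-1 strategy is ruled out. If no voter acquires a new ballot at some level $\ell\ge2$, then the scenarios stop changing, and no voter acquires a new ballot later.

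We study the cognitive hierarchy only at manipulable profiles. At any other profile a level-2 voter is certain that everybody else is sincere, and he has nothing to gain by deviating.

\subsection{The Level-$k$ Model}
\begin{definition}\label{def:lk}
In the \emph{level-$k$ model}, $L_i^\ell=\{a_i^\ell\}$, where $\vec a^0=\vec t$ and $a_i^{\ell+1}$ is defined as follows. Let $c$ be the favourite of $i$ among the candidates viable at $\vec a^\ell_{-i}$. If $c$ is the leader at $\vec a^\ell_{-i}$, then $a_i^{\ell+1}=t_i$; otherwise $a_i^{\ell+1}=c$. The \emph{winner at level $\ell$} is the leader at $\vec a^\ell$.
\end{definition}

In other words, a voter is sincere if this is a best response to the previous level, and otherwise he casts his unique best response. This extends the convention used at level 1.

\section{Level-$\ell$ Strategies Under Plurality}\label{sec:structure}
In this section and the next we consider the cognitive hierarchy at a manipulable profile. The \emph{excess} of $c$ in a list $\vec x$ is the integer $\ex_{\vec x}(c)=h_{\vec x}(c)-h(c)$. A scenario with leader $b$ is \emph{low} if $h_{\vec x}(b)<h(w)$.

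\begin{lemma}\label{lem:low}
Suppose that $A_j^\ell\subseteq K\cup\{t_j\}$ for all $j$, and let $\vec x$ be a scenario for $i$ at stage $\ell$.
\begin{enumerate}
\item[(a)] The leader belongs to $K$ and has non-negative excess.
\item[(b)] If $\vec x$ is low, then $t_i\in K$, all members of $K\setminus\{w\}$ have excess $0$, and all members of $K$ are viable.
\item[(c)] If $\vec x$ is not low, then no candidate outside $K$ is viable.
\end{enumerate}
\end{lemma}
\begin{proof}
A candidate $c\notin K$ has excess at most $0$, so $h_{\vec x}(c)<h(w)-1$. This gives (c). The total excess of $K$ is at least $-1$, and it is at least $0$ if $t_i\notin K$. As $\kappa\ge2$, some member of $K$ has non-negative excess. Hence the leader $b$ satisfies $h_{\vec x}(b)>h(w)-1$, which gives (a).

In a low scenario, $w$ has excess at most $-1$ and the other members of $K$ have excess at most $0$. All these bounds must therefore be tight, and $t_i\in K$. Then $h_{\vec x}(c)+1\ge h(w)$ for every $c\in K$, which gives (b).
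\end{proof}

A ballot $c$ is \emph{useful} for $i$ in a scenario if $c$ is viable and $i$ prefers $c$ to the leader. It is useful \emph{at stage $\ell$} if it is useful in some scenario at that stage. It is \emph{harmless} at stage $\ell$ if in no scenario at that stage does it elect a candidate whom $i$ ranks below the leader. The sincere ballot is always harmless.

\citet{EGRS17} show that a single manipulator can only help a competitive candidate. The next proposition extends this to all levels.

\begin{proposition}\label{prop:useful}
For every $\ell\ge1$, each ballot in $L_i^{\ell+1}$ belongs to $K$ and is useful for $i$ at stage $\ell$. In particular, Lemma~\ref{lem:low} applies at every stage.
\end{proposition}
\begin{proof}
Insincere level-1 ballots lie in $K$ and are useful at stage $0$. So we may assume inductively that, for $1\le\ell'\le\ell$, all insincere level-$\ell'$ ballots lie in $K$ and are useful at stage $\ell'-1$. We first find a ballot $g$ that is both harmless and useful for $i$ at stage $\ell$.

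\emph{Case 1: $t_i=w$.} Since $\kappa\ge2$, candidate $w$ is viable but does not lead at $\vec t_{-i}$. Take $g=w$.

\emph{Case 2: $t_i\ne w$, and $t_i\in A_j^\ell$ for some $j$ with $t_j\ne t_i$.} Choose such a $j$ with $t_i\in L_j^{\ell'}$ and $\ell'$ as small as possible. Then $t_i\in K$, and $t_i$ is useful for $j$ in some scenario $\vec x$ at stage $\ell'-1$. By minimality, only supporters of $t_i$ vote for her in $\vec x$.

Her excess in $\vec x$ is non-negative. This follows from Lemma~\ref{lem:low}(b) if $\vec x$ is low, and from $h_{\vec x}(t_i)+1>h(w)>h(t_i)$ otherwise. Hence all her supporters, including $i$, vote for her. Remove the ballot of $i$, and let $j$ vote for $t_i$. This gives a scenario for $i$ at stage $\ell$ with the same scores. In it $t_i$ is viable and does not lead, so we can take $g=t_i$.

\emph{Case 3: $t_i\neq w$, and there is no such $j$.} Then $t_i$ has negative excess in every scenario for $i$, so the leader always lies in $K\setminus\{t_i\}$. Let $g$ be the favourite of $i$ in this set. This ballot is harmless. If $g\ne w$, it is useful at $\vec t_{-i}$. If $g=w$, then $i$ is not a manipulator. Some other voter is a manipulator, and his level-1 ballot $b$ differs from $t_i$. When he alone deviates, $b$ leads and $w$ is viable, so $w$ is useful.

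The ballot $g$ weakly dominates every ballot that is not useful. It remains to exclude a useful ballot $c\notin K$. By Lemma~\ref{lem:low}, such a candidate is viable only in low scenarios. So a low scenario exists, and $t_i\in K$. In low scenarios the sincere ballot elects $t_i$, and in all others the ballot $c$ elects the leader. Hence $t_i$ is never worse than $c$, and it is better wherever $c$ is useful. Thus $c$ is dominated.
\end{proof}

We say that a triple $(b,c,d)$ of distinct candidates is \emph{realised} for $i$ at a given stage if there is a scenario in which $b$ leads, $c$ is viable, and $d$ is not.

\begin{lemma}\label{lem:dom}
Let $c$ be useful for $i$ at stage $\ell\ge1$, and let $d\ne c$.
\begin{enumerate}
\item[(a)] Either $d$ weakly dominates $c$, or $c$ is strictly better than $d$ in some scenario.
\item[(b)] Ballot $d$ weakly dominates $c$ if and only if $d\succ_i c$, no triple $(b,c,d)$ with $c\succ_i b$ is realised, and no triple $(b,d,c)$ with $b\succ_i d$ is realised.
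\item[(c)] If $c\in L_i^{\ell+1}\setminus\{t_i\}$, then $c$ is useful in a scenario that is not low.
\end{enumerate}
\end{lemma}
\begin{proof}
In a scenario where $c$ is useful, ballot $c$ elects $c$, while ballot $d$ elects $d$ or the leader. The outcomes differ, which gives (a). If $c\succ_i d$, then $c$ is strictly better in that scenario.

Suppose that $d\succ_i c$. Then $c$ can be strictly better than $d$ only when exactly one of them is viable. If it is $c$, we need $c$ to be preferred to the leader. If it is $d$, we need the leader to be preferred to $d$. This proves (b).

For (c), apply (b) with $d=t_i$. Some triple $(b,c,t_i)$ with $c\succ_i b$ is realised, and the scenario realising it is not low, by Lemma~\ref{lem:low}(b).
\end{proof}

\begin{corollary}\label{cor:nested}
At a manipulable profile, $A_i^\ell=\{t_i\}\cup L_i^\ell$ for all $i$ and $\ell$. Moreover, whatever the levels of the voters, the winner belongs to $K$.
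\end{corollary}
\begin{proof}
Let $c\in L_i^\ell\setminus\{t_i\}$. For each $d\neq c$, there is a scenario at stage $\ell-1$ in which $c$ is strictly better than $d$. This is clear for $\ell=1$, and follows from Proposition~\ref{prop:useful} and Lemma~\ref{lem:dom}(a) for $\ell\ge2$. Scenarios persist, so $c$ is undominated at all later stages.

When all $n$ voters cast ballots, the total excess of $K$ is non-negative, and no candidate outside $K$ has positive excess. So some member of $K$ beats all candidates outside $K$.
\end{proof}

We now determine which triples are realised. Fix a stage $\ell$, which we omit from the notation when it is clear. A \emph{visitor} of a set $X\subseteq K$ is a voter $j$ with $t_j\notin X$ and $A_j\cap X\ne\emptyset$. Let $M(X)$ be the set of visitors of $X$. A visitor of a candidate $c$ is a visitor of $\{c\}$.

Let $G^\ell$ be the directed graph on $K$ that has an arc from $t_j$ to $c$ whenever $t_j\in K$ and $c\in A_j^\ell$; loops are allowed. Let $R^\ell(d)$ be the set of vertices reachable from $d$, including $d$ itself.

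Set $\delta(w)=0$, and $\delta(b)=1$ for $b\in K\setminus\{w\}$. A scenario with leader $b$ is not low exactly when $b$ has excess at least $\delta(b)$. For $b,y\in K$ and an integer $e\ge\delta(b)$, set
\[
u_{b,e}(y)=\begin{cases}e-1&\text{if }h(y)>h(b),\\ e&\text{otherwise.}\end{cases}
\]
These numbers are non-negative. If $b$ has excess $e$, then $b$ leads if and only if $\ex(y)\le u_{b,e}(y)$ for all $y\in K$. In that case, $y\in K$ is viable if and only if equality holds for $y$.

For distinct $b,c\in K$, let $Q_i(b,c,e)$ be the statement that some scenario for $i$ satisfies $\ex(b)\ge u_{b,e}(b)$ and $\ex(c)\ge u_{b,e}(c)$. It becomes stronger as $e$ increases. By Hall's theorem, it holds if and only if
\begin{equation}\label{eq:hall}
|M(X)|-\mathbf 1[A_i\cap X\ne\emptyset]\ \ge\ \sum_{y\in X}u_{b,e}(y)
\qquad\text{for } X=\{b\},\ \{c\},\ \{b,c\}.
\end{equation}
Indeed, the left-hand side is the number of voters other than $i$ who can vote in $X$, minus the number of supporters of candidates in $X$. Finally, set
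\[
T_i(w)=\{t_i\},\qquad T_i(b)=\{t_i\}\cup\{y\in K\mid h(y)\le h(b)\}\quad\text{for }b\in K\setminus\{w\}.
\]

\begin{lemma}\label{lem:real}
Fix a voter $i$, a stage, and distinct $b,c\in K$.
\begin{enumerate}
\item[(a)] There is a scenario that is not low, in which $b$ leads and $c$ is viable, if and only if $Q_i(b,c,\delta(b))$ holds.
\item[(b)] For $d\in K\setminus\{b,c\}$, the triple $(b,c,d)$ is realised if and only if either $Q_i(b,c,\delta(b)+1)$ holds, or $Q_i(b,c,\delta(b))$ holds and $R(d)\cap T_i(b)\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lower and upper bounds on excesses can be checked separately, provided that no lower bound exceeds the corresponding upper bound. This is a form of the linking property of \citet{MD58}. To see it, let $\vec x$ satisfy the lower bounds. Among the scenarios that satisfy the upper bounds, choose $\vec x'$ to agree with $\vec x$ on as many voters as possible. If a candidate were below her lower bound in $\vec x'$, some voter would vote for her in $\vec x$ but not in $\vec x'$. Switching his ballot would preserve the upper bounds and increase the agreement.

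Let $e\geq\delta(b)$ be the intended excess of $b$. In (a) we need the lower bounds in $Q_i(b,c,e)$ and the upper bounds $u_{b,e}$. The latter hold at $\vec t_{-i}$, so (a) follows.

A scenario that realises $(b,c,d)$ is not low, by Lemma~\ref{lem:low}(b). So in (b) we need the same bounds, except that the upper bound for $d$ is reduced by one. If $e\ge\delta(b)+1$, the upper bounds still hold at $\vec t_{-i}$. It remains to show that for $e=\delta(b)$ they can be met if and only if $R(d)$ meets $T_i(b)$. Write $u=u_{b,\delta(b)}$. Then $u=1$ on $T_i(b)\setminus\{t_i\}$, and $u=0$ on $K\setminus T_i(b)$.

Suppose that there is a path from $d$ to $T_i(b)$, and take a shortest one. If it has length zero, then $\vec t_{-i}$ meets the bounds. Otherwise, start from $\vec t_{-i}$ and, for each arc, let a voter who gives rise to that arc vote for its head. These voters are distinct, and none of them is $i$. Candidate $d$ loses one vote, the last vertex gains one, and all other scores are unchanged. So the bounds hold.

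Suppose instead that $R(d)$ misses $T_i(b)$. Then all supporters of candidates in $R(d)$ take part in every scenario for $i$, and they vote within $R(d)$. So the total excess of $R(d)$ is non-negative, whereas its upper bounds sum to $-1$.
\end{proof}

\begin{corollary}\label{cor:gain}
Let $\ell\ge1$, and let $b,c\in K$ satisfy $c\succ_i b$.
\begin{enumerate}
\item[(a)] If $Q_i(b,c,2)$ holds at stage $\ell$, then $c\in L_i^{\ell+1}$.
\item[(b)] If $Q_i(b,c,\delta(b))$ holds at stage $\ell$, then $L_i^{\ell+1}$ contains either $c$ or a candidate $d\in K$ with $R^\ell(d)\cap T_i(b)=\emptyset$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $c$ is useful, by Lemma~\ref{lem:real}(a). If $c$ is dominated, then it is dominated by some $d\in L_i^{\ell+1}\subseteq K$. By Lemma~\ref{lem:dom}(b), we have $d\succ_i c$, and $(b,c,d)$ is not realised. Now apply Lemma~\ref{lem:real}(b).
\end{proof}

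\begin{corollary}\label{cor:poly}
Given a manipulable profile, the sets $\bigcup_\ell L_i^\ell$ of the cognitive hierarchy can be computed in polynomial time. One can also decide in polynomial time whether a given candidate wins for some choice of ballots from these sets.
\end{corollary}
\begin{proof}
A ballot $c\ne t_i$ lies in $L_i^{\ell+1}$ if and only if $c\in K$, it is useful in a scenario that is not low, and no $d\in K$ dominates it. By Lemmas~\ref{lem:dom} and~\ref{lem:real}, this can be tested using \eqref{eq:hall} and graph search. At most $nm$ levels need to be computed. To test whether a candidate can win, give her every vote that she can receive. Distributing the remaining votes so that nobody beats her is a bipartite matching problem with capacities.
\end{proof}

\section{The Depth of the Cognitive Hierarchy}\label{sec:ch}
We begin with the lower bound, which generalises Example~\ref{ex:intro}.

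\begin{theorem}\label{thm:lower}
For all $m\ge3$ and $s\ge1$, there is a manipulable Plurality election with $m$ candidates and $sm$ voters at which the cognitive hierarchy has depth at least $m-2$. Moreover, some candidate cannot win if all voters have level below $m-2$, but can win if one voter has level $m-2$ and the others are sincere.
\end{theorem}
\begin{proof}
Let $r=m-2$. The candidates, in tie-breaking order, are $w>g>c_1>\dots>c_r$. There are $s$ voters with each of the following rankings, where unlisted candidates come last:
\[
w\succ g,\qquad g\succ c_1\succ w,\qquad c_k\succ g\succ c_{k+1}\succ w\quad(1\le k<r),\qquad c_r\succ g\succ w .
\]
Here $K=C$. At level 1 the supporters of $g$ vote for $c_1$, and the supporters of each $c_k$ vote for $g$. We claim that $c_k$ receives her first visitor exactly at stage $k$.

First we show by induction that $c_{k+1}\in L_i^{k+1}$ for each supporter $i$ of $c_k$, where $k<r$. At stage $k$ the graph contains the path $g\to c_1\to\dots\to c_k$. Moving one voter along each arc gives a scenario for $i$ in which $g$ has excess $-1$ and all others have excess $0$. This scenario realises $(w,c_{k+1},g)$, and $\vec t_{-i}$ realises $(w,c_{k+1},c_k)$. By Lemma~\ref{lem:dom}(b), the ballot $c_{k+1}$ is undominated.

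Conversely, suppose that at stage $\ell\ge1$ no $c_k$ with $k>\ell$ has a visitor; this is true for $\ell=1$. Let $k\ge\ell+2$. In any scenario where $c_k$ is viable, no candidate has positive excess. Indeed, $c_k,\dots,c_r$ have no visitors, and an earlier candidate with positive excess would make $c_k$ non-viable.

Assume that $c_k\in L_i^{\ell+1}\setminus\{t_i\}$. By Lemma~\ref{lem:dom}(c), the ballot $c_k$ is useful in a scenario that is not low. The leader of that scenario must be $w$, so $c_k\succ_i w$ and $i$ supports $c_{k-1}$. Since $c_{k-1}$ has no visitors, she has negative excess in every scenario for $i$, and never leads. Excesses sum to $-1$, so whenever $c_k$ is viable, both $w$ and $g$ have excess $0$, and $g$ is viable. By Lemma~\ref{lem:dom}(b), $g$ dominates $c_k$. This contradiction proves the claim.

If all voters have level below $r$, then $c_r$ gets at most $s$ votes. She loses, since the average score is $s$ and she is last in the tie-breaking order. One extra ballot for $c_r$, with everybody else sincere, makes her the winner.
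\end{proof}

We now turn to the main result of this section. We have not tried to optimise the constant.

\begin{theorem}\label{thm:upper}
Under Plurality, the depth of the cognitive hierarchy at any manipulable profile is at most $4326\,\kappa$. In particular, it is $O(m)$, independently of the number of voters.
\end{theorem}

By Lemma~\ref{lem:real}, a new triple can be realised for two reasons: an inequality in \eqref{eq:hall} becomes true, or a set $R(d)$ grows. The first happens at only $O(\kappa)$ stages. The second needs more care, since reachability in a growing graph can change quadratically often. We show that it can keep the hierarchy growing only for a bounded number of consecutive levels.

At a given stage, call a candidate in $K$ \emph{big} if she has at least nine visitors, and \emph{small} otherwise. Call a two-element subset of $K$ a \emph{thin pair} if it has at most four visitors. \emph{Step $\ell$} is the passage from stage $\ell-1$ to stage $\ell$. It is \emph{quiet} if no candidate who is small at stage $\ell-1$, and no pair that is thin at stage $\ell-1$, gains a visitor. Step 1 is not quiet.

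\begin{lemma}\label{lem:loud}
A big candidate belongs to at most one thin pair. At most $14\kappa$ steps are not quiet.
\end{lemma}
\begin{proof}
For distinct $b,b',c$ we have $M(\{c\})\subseteq M(\{b,c\})\cup M(\{b',c\})$. This gives the first claim.

There are at most $9\kappa$ steps in which a small candidate gains a visitor. In any other step that is not quiet, a thin pair gains a visitor. He is a new visitor of some member $c$ of the pair, so $c$ was already big. Charge the step to $c$. Sets of visitors only grow, so by the first claim all steps charged to $c$ involve the same pair. Hence there are at most five of them.
\end{proof}

\begin{lemma}\label{lem:cause}
If step $\ell$ is quiet and $A_i^{\ell+1}\ne A_i^\ell$, then $R^\ell(y)\ne R^{\ell-1}(y)$ for some $y\in A_i^{\ell+1}\setminus\{t_i\}$.
\end{lemma}
\begin{proof}
We have $\ell\ge2$. For $e\le2$, each statement $Q_i(b,c,e)$ has the same truth value at stages $\ell-1$ and $\ell$. Indeed, if at stage $\ell-1$ the set $X$ consists of one big candidate, or is a pair that is not thin, then its inequality in \eqref{eq:hall} holds at both stages. For any other $X$, the set $M(X)$ does not change. Neither does the indicator, which equals $1$ exactly when $t_i\in X$ or $i\in M(X)$.

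Let $c\in A_i^{\ell+1}\setminus A_i^\ell$. By Lemma~\ref{lem:dom}(c), at stage $\ell$ the ballot $c$ is useful in a scenario that is not low. By Lemma~\ref{lem:real}(a), it was already useful at stage $\ell-1$. As $c\notin L_i^\ell$, at that stage it was dominated by some $d\in L_i^\ell\subseteq K$.

At stage $\ell$, ballot $d$ no longer dominates $c$. By Lemma~\ref{lem:dom}(b), some triple $(b,c,d)$ or $(b,d,c)$ is realised at stage $\ell$ but not at stage $\ell-1$. Let $y\in A_i^{\ell+1}$ be its last entry. By Lemma~\ref{lem:real}(b), the set $R^\ell(y)$ meets $T_i(b)$, while $R^{\ell-1}(y)$ does not. In particular, $y\ne t_i$.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that steps $p+1,\dots,p+q$ are quiet, and that in each of them some voter acquires a new ballot. Then $q\le308$.
\end{lemma}
\begin{proof}
We have $p\ge1$, and we may assume that $q\ge20$. The set $B$ of big candidates is the same at stages $p,\dots,p+q$, and every ballot acquired in these steps lies in $B$. Call a voter \emph{special} if he is a visitor of a small candidate who has a supporter. The set of special voters is also the same at these stages.

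\medskip\noindent
\textbf{Claim 1.} \emph{For every voter $i$ we have $|B\setminus A_i^{p+1}|\le2$.}

Suppose that $i$ prefers $c\in B$ to two other members of $B$. By Lemma~\ref{lem:loud}, one of them, say $b$, does not form a thin pair with $c$ at stage $p$. Then $Q_i(b,c,2)$ holds by \eqref{eq:hall}, and $c\in L_i^{p+1}$ by Corollary~\ref{cor:gain}(a).

\medskip\noindent
\textbf{Claim 2.} \emph{At most $18$ of the steps $p+2,\dots,p+q$ enlarge a set $R(b)$ with $b\in B$.}

Let $B^+$ be the set of big candidates who have supporters. The other big candidates have no outgoing arcs. For $c\in B$, let $P(c)=\{b\in B^+\mid c\in R(b)\}$. All new arcs end in $B$, so each step in question enlarges some $P(c)$.

By Claim 1, from stage $p+1$ onwards each member of $B^+$ has arcs to all but at most two members of $B$. Hence $|P(c)|\ge3$ implies $P(c)=B^+$, and each $P(c)$ grows at most three times. Now fix $\min\{3,|B^+|\}$ members of $B^+$. If $P(c)\ne B^+$ at stage $p+1$, then one of the fixed members has no arc to $c$. So there are at most six such $c$, and the claim follows.

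\medskip\noindent
\textbf{Claim 3.} \emph{There are at most $144$ special voters.}

Suppose not. We will show that a small candidate gains a visitor.

We can choose distinct small candidates $y_1,\dots,y_{18}\ne w$, all with supporters, and distinct voters $j_1,\dots,j_{18}$, such that $j_k$ is a visitor of $y_k$. Indeed, after $k\le17$ choices, the small candidates among $w,y_1,\dots,y_k$ have at most $8\cdot18=144$ visitors in total. Any other special voter provides the next choice.

Call the pair $\{y_k,y_{k'}\}$ \emph{bad} if $j_k$ supports $y_{k'}$ or $j_{k'}$ supports $y_k$. There are at most $18$ bad pairs, and $18\cdot16<\binom{18}{3}$. So some three of our candidates include no bad pair. Name them $b_1,b_2,b_3$, with $h(b_1)>h(b_2)>h(b_3)$. Each of them has a visitor, and each pair of them has at least two. By \eqref{eq:hall}, for distinct $b,c\in\{b_1,b_2,b_3\}$ and at every stage from $p$ onwards,
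\begin{equation}\label{eq:free}
A_i\cap\{b,c\}=\emptyset\quad\text{implies}\quad Q_i(b,c,1).
\end{equation}
Let $Y=\{y\in K\mid h(y)\le h(b_2)\}$ and $Z^\ell=\{d\in K\mid R^\ell(d)\cap Y=\emptyset\}$. No arc of $G^\ell$ leaves $Z^\ell$, and $Z^{\ell+1}\subseteq Z^\ell$. Each $d\in Z^\ell$ has a supporter, since $h(d)>h(b_2)>1$.

Let $p\le\ell<p+q$, and let $S\subseteq Z^\ell$ be a \emph{sink} of $G^\ell$, that is, a strongly connected component that no arc leaves. Take a voter $i$ with $t_i\in S$. Then $A_i^\ell\subseteq S$, so $A_i^\ell$ contains neither $b_2$ nor $b_3$. Write $\{b_2,b_3\}=\{b,c\}$ with $c\succ_i b$. By \eqref{eq:free} and Corollary~\ref{cor:gain}(b), the set $L_i^{\ell+1}$ contains either $c$ or a candidate from whom $t_i$ is not reachable in $G^\ell$. In both cases $i$ acquires a ballot outside $S$. We conclude that
\begin{equation}\label{eq:sink}
\text{step $\ell+1$ adds an arc from $S$ to $B\setminus S$.}
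\end{equation}

Every vertex of $Z^p$ reaches a sink of $G^p$ contained in $Z^p$. By \eqref{eq:sink}, it reaches $B$ in $G^{p+1}$. So for $\ell\ge p+1$, every sink contained in $Z^\ell$ includes a big candidate. If $Z^\ell\ne\emptyset$, then by \eqref{eq:sink} step $\ell+1$ is one of the steps counted in Claim 2. This cannot hold for all nineteen values $\ell=p+1,\dots,p+19$. Fix one of these values with $Z^\ell=\emptyset$.

The seventeen candidates among $w,y_1,\dots,y_{18}$ other than $b_1$ and $b_2$ all have supporters, while $b_1$ and $b_2$ have at most sixteen visitors in total. So some voter $i$ has $A_i^\ell\cap\{b_1,b_2\}=\emptyset$. Write $\{b_1,b_2\}=\{b,c\}$ with $c\succ_i b$. Since $Y\subseteq T_i(b)$ and $Z^\ell=\emptyset$, every set $R^\ell(d)$ meets $T_i(b)$. By \eqref{eq:free} and Corollary~\ref{cor:gain}(b), we get $c\in L_i^{\ell+1}$. Thus the small candidate $c$ gains a visitor in a quiet step, a contradiction.

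\medskip
To finish, consider a step $\ell+1$ with $p+3\le\ell+1\le p+q$, and a voter $i$ who acquires a ballot in it. By Claims 1 and 3, special voters account for at most $288$ such steps. Suppose that $i$ is not special, and let $y$ be given by Lemma~\ref{lem:cause}. Then $i$ is a visitor of $y$ at stage $\ell+1$. Also, $y$ has an outgoing arc, and hence a supporter. So $y$ is big, and step $\ell$ is one of those counted in Claim 2. Therefore $q\le2+288+18=308$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In every step up to the depth, some voter acquires a ballot. The first step is not quiet. By Lemmas~\ref{lem:loud} and~\ref{lem:run}, at most $14\kappa$ of these steps are not quiet, and each is followed by at most $308$ consecutive quiet ones. So the depth is at most $309\cdot14\kappa=4326\kappa$.
\end{proof}

The election in Theorem~\ref{thm:lower} uses few distinct rankings. In a sufficiently diverse electorate, three levels are enough.

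\begin{proposition}\label{prop:rich}
Let $m\ge4$, and let $V$ be a manipulable profile in which every ranking is held by at least nine voters. Then for all $\ell\ge3$ the set $L_i^\ell$ consists of all members of $K$ except the one that $i$ likes least. In particular, the depth is at most $3$.
\end{proposition}
\begin{proof}
A voter who does not support $w$, and who ranks $c\in K\setminus\{w\}$ second, votes for $c$ at level 1. For any $b\in K\setminus\{c\}$, at least nine such voters have their top candidate outside $\{w,b,c\}$. So at stage 1 all members of $K\setminus\{w\}$ are big, and no pair is thin.

Fix $b\in K\setminus\{w\}$ and $z\notin\{w,b\}$, and consider a voter whose ranking starts with $z\succ w$. In the scenario where the only deviator is a voter with ranking $z\succ b\succ\cdots$ who votes for $b$, his unique best response is $w$. So $w$ is big at stage 2.

From then on, all statements $Q_i(b,c,2)$ hold. By Corollary~\ref{cor:gain}(a), every member of $K$ other than the least preferred one is undominated. The least preferred one is never useful, since the leader lies in $K$. Proposition~\ref{prop:useful} excludes her and all candidates outside $K$.
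\end{proof}

\section{The Depth of the Level-$k$ Model}\label{sec:levelk}
We now show that, once voters no longer allow for sincere opponents, their reasoning can simulate any computation that uses linear space.

\begin{theorem}\label{thm:levelk}
Consider Plurality in the level-$k$ model of Definition~\ref{def:lk}.
\begin{enumerate}
\item[(a)] For infinitely many $m$, there is a manipulable election with $m$ candidates and $O(m)$ voters in which the depth is $2^{\Omega(m)}$, and some candidate wins for the first time at level $2^{\Omega(m)}$.
\item[(b)] It is {\em PSPACE}-complete to decide whether a given candidate wins at some level. The same holds for deciding whether a given voter casts a given ballot at some level.
\end{enumerate}
\end{theorem}

We use an intermediate model of computation. A \emph{NOR network} has nodes $x_1,\dots,x_N$ and $y_1,\dots,y_N$. Each $x$-node has two inputs among the $y$-nodes, and each $y$-node has two inputs among the $x$-nodes. The two inputs may coincide. The \emph{fan-out} of a node is the number of times it occurs as an input.

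At time 1, only $y_1$ is \emph{on}. At an even time all $y$-nodes are off, and an $x$-node is on if and only if both its inputs were off at the preceding time. At odd times from 3 onwards, the roles of $x$-nodes and $y$-nodes are exchanged.

The next lemma adapts the standard simulation of machines by iterated monotone circuits; see, e.g., \citet{GMST16}.

\begin{lemma}\label{lem:nor}
For every deterministic Turing machine $\mathcal M$ that uses linear space, there are a constant $F$ and a polynomial-time algorithm with the following property. Given an input of length $r\ge1$, the algorithm builds a NOR network with $F+5\le N=O(r)$ and fan-out at most $F$, together with a $y$-node $y^*\ne y_1$. This node is on at some time if and only if $\mathcal M$ accepts. If $\mathcal M$ takes $T$ steps to accept, then $y^*$ is off before time $T$.
\end{lemma}
\begin{proof}
We first build a network of two-input AND and OR gates that are all updated in each round. In round 0 only one gate, $y_1$, is on. A gate whose two inputs are itself, and which starts off, stays off; call it \emph{idle}. We let $y_1$ read an idle gate, so that $y_1$ is on only in round 0.

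We may represent configurations of $\mathcal M$ as strings of length $r+2$ over a fixed alphabet. Each symbol of the next configuration is determined by the symbols in the same and the adjacent positions, and acceptance is signalled by a symbol $\gamma^*$ in position 1. For each position $j$ and symbol $\gamma$, introduce an OR gate $[j,\gamma]$, meaning that position $j$ holds $\gamma$.

The next value of $[j,\gamma]$ is an OR of ANDs of constantly many such gates. Compute it by a circuit of constant size, using an idle gate for an empty OR, and feed the result to the first input of $[j,\gamma]$. Insert copying gates so that every such computation takes the same number $\lambda$ of rounds.

Next, attach to $y_1$ a binary tree of $O(r)$ copying gates, with $r+2$ leaves at the same depth. If position $j$ initially holds $\gamma$, the second input of $[j,\gamma]$ is leaf $j$. Otherwise it is an idle gate of its own.

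A gate whose inputs are off turns off. So, for some $\rho_0$, the gates $[j,\gamma]$ encode the configuration after $\tau$ steps in round $\rho_0+\lambda\tau$, and they are off in all other rounds. Let $y^*=[1,\gamma^*]$. There are $O(r)$ gates, with bounded fan-out.

Finally, make each gate a $y$-node whose inputs are two new $x$-nodes. For an AND of $y'$ and $y''$, one of these reads $y'$ twice and the other reads $y''$ twice. For an OR, both read $y'$ and $y''$. Round $\rho$ now corresponds to time $2\rho+1$. To equalise the numbers of $x$-nodes and $y$-nodes, add a duplicate of each $y$-node that no node reads. Adding idle gates at the start ensures that $N\ge F+5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levelk}]
Take a network given by Lemma~\ref{lem:nor}. Let $J$ be the even number in $\{F+1,F+2\}$, and set $s=J+2$. Then $F+2\le s-1$ and $s+1\le N$.

Each node will be a candidate, who is viable exactly when the node is on. A viable node attracts a supporter from each node that reads it, and thereby switches that node off. These votes must not make her the winner. We therefore arrange for $J$ of her own supporters to leave at the same level. They vote for \emph{reserve} candidates, whose scores stay constant from level 1 onwards.

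\medskip\noindent
\textbf{The election.} The candidates are:
\begin{itemize}
\item the $2N$ nodes, \emph{starters} $q_1,\dots,q_N$, and a candidate $b$;
\item \emph{reserves} $p_{k,j}$ for $k\in[N]$, $j\in[J]$, and $p'_{k,j}$ for $k\in[N]$, $j\in[s]$;
\item \emph{outsiders} $o_0,\dots,o_{s+1}$.
\end{itemize}
The tie-breaking order starts with $y_1$. It continues with the other nodes, the starters, $b$, the reserves and the outsiders, in this order. For each $k$, split the reserves $p_{k,j}$ into pairs, and do the same with the reserves $p'_{k,j}$. Write $\bar p$ for the partner of a reserve $p$. The voters are listed in Table~\ref{tab:red}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
role & ranking & number of voters\\
\midrule
wire & $z\succ z'\succ b$ & one for each node $z$ and each of its two inputs $z'$\\
$x$-clock & $x_k\succ p_{k,j}\succ b$ & one for each $k\in[N]$, $j\in[J]$\\
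$y$-clock & $y_k\succ q_k\succ p_{k,j}\succ b$ & one for each $k\in[N]$, $j\in[J]$\\
shuttle & $q_k\succ p'_{k,j}\succ\bar p'_{k,j}\succ b$ & one for each $k\in[N]$, $j\in[s]$\\
filler & $p\succ\bar p\succ b$ & $s$ for each reserve $p$\\
anchor & $b\succ y_1$ & $s$\\
anchor & $o_0\succ b$ & one\\
observer & $o_k\succ q_k\succ y^*\succ b$ & one for each $k\in[s+1]$\\
\bottomrule
\end{tabular}
\caption{The voters in the reduction. Unlisted candidates follow in any order.}\label{tab:red}
\end{table}

Each outsider has one supporter, and every other candidate has $s\ge4$. So $w=y_1$, and $K$ consists of all candidates except the outsiders. There are $O(N)$ candidates and $O(N)$ voters.

\medskip\noindent
\textbf{The invariant.} Let $\ell\ge1$, and suppose that $y^*$ is off at all times before $\ell$. We claim that $\vec a^\ell$ has the following properties.
\begin{enumerate}
\item[(i)] Candidate $b$ receives exactly the votes of the $s+1$ anchors. Each reserve has $s+1$ votes.
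\item[(ii)] A node that is on at time $\ell$ receives exactly the votes of her $s$ supporters. Every other node, every starter and every outsider has at most $s-1$ votes.
\item[(iii)] If $\ell$ is odd, all $x$-clocks and no $y$-clocks vote for their reserves, shuttles vote for their first reserve, and fillers vote for their second choice. If $\ell$ is even, all $y$-clocks and no $x$-clocks vote for their reserves, shuttles vote for their second reserve, and fillers are sincere.
\end{enumerate}

At level 1, the voters who rank $y_1$ first or second are sincere, and all others vote for their second choice. In particular, the profile is manipulable. Properties (i) and (iii) are immediate. Node $y_1$ receives exactly the votes of her supporters. Any other node receives votes only from wires, so she has at most $2+F\le s-1$ votes. A starter receives votes from at most $J$ clocks and one observer, so she has at most $s-1$ votes. Outsiders have none. This proves (ii).

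Suppose now that (i)--(iii) hold at level $\ell$. Call a candidate \emph{open} if she is a reserve or a node that is on at time $\ell$. When the ballot of an anchor is removed, a reserve leads, $b$ is viable, and $o_0$ is not. So each anchor votes for $b$ again.

When the ballot of any other voter $i$ is removed, $b$ leads. By the choice of the tie-breaking order, the other viable candidates are exactly the open candidates different from $a_i^\ell$. Hence $i$ obeys the following rule at level $\ell+1$:
\begin{quote}
vote for the best open candidate other than $a_i^\ell$ who is ranked above $b$; if there is none, vote sincerely.
\end{quote}

By (ii), the top candidate of a wire or a clock is either not open or is his current ballot. So the rule has these effects.
\begin{itemize}
\item Each filler and each shuttle switches to his other reserve.
\item A clock who voted for his reserve becomes sincere. Every other clock votes for his reserve.
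\item A wire with ranking $z\succ z'\succ b$ votes for $z'$ if $z'$ is on at time $\ell$, and for $z$ otherwise.
\item An observer votes for $y^*$ if $y^*$ is on at time $\ell$, and is sincere otherwise.
\end{itemize}
The last two items use the fact that, by (ii), only supporters vote for a node that is on.

Thus (i) and (iii) hold at level $\ell+1$. Starters have no votes, and outsiders have at most one each. For the nodes, we first ignore any votes that observers give to $y^*$. Suppose that $\ell$ is odd; the even case is symmetric.

Each $y$-node loses her $J$ clocks, so she has at most $2+F\le s-1$ votes. Each $x$-node was off at time $\ell$, so only her supporters vote for her. All her clocks do so, and each of her two wires does so if and only if the corresponding input was off. She therefore has all $s$ votes if she is on at time $\ell+1$, and fewer otherwise.

If $y^*$ is off at time $\ell$, then no observer votes for her, and (ii) holds at level $\ell+1$. This proves the invariant. If $y^*$ is on at time $\ell$, then she also receives the votes of the $s+1$ observers. No other candidate has more than $s+1$ votes, and only $b$ and the reserves have that many. Since $y^*$ precedes them in the tie-breaking order, she wins at level $\ell+1$.

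\medskip\noindent
\textbf{Conclusion.} The winner at level 0 is $y_1$. If $y^*$ is never on, then $b$ wins at every positive level, and no observer ever votes for $y^*$. If $y^*$ is first on at time $\tau$, then $b$ wins at levels $1,\dots,\tau$. At level $\tau+1$ the observers vote for $y^*$ for the first time, and she wins.

For (a), let $\mathcal M$ count to $2^r$ in binary and then accept. Then $\tau\ge2^r$ and $m=O(r)$.

For (b), let $\mathcal M$ decide the truth of quantified Boolean formulas. This can be done in linear space, and the problem is PSPACE-complete \citep{SM73}. So both of our problems are PSPACE-hard. They belong to PSPACE, because $\vec a^{\ell+1}$ is computable from $\vec a^\ell$ in polynomial time, and it suffices to examine the first $m^n$ levels.
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}
We have asked how many levels of strategic reasoning can matter in a Plurality election. In the cognitive hierarchy, the worst-case answer over manipulable profiles is $\Theta(m)$, and all levels can be computed efficiently. In the level-$k$ model the depth can be exponential, and prediction is PSPACE-complete. A voter who thinks that others may be ideological never gives up an insincere option as he reasons further, whereas a level-$k$ voter may abandon a ballot and return to it indefinitely.

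Several questions remain.
\begin{itemize}
\item What is the best constant in Theorem~\ref{thm:upper}? Our bounds leave open whether the maximum depth is $m+O(1)$.
\item Is the depth of the cognitive hierarchy under 2-approval polynomial in $m$, independently of $n$? Proposition~\ref{prop:useful} does not carry over, since a manipulator may give his spare approval to a candidate who is not competitive.
\item Is the depth of the level-$k$ model under Plurality at most $2^{O(m)}$ for every number of voters?
\end{itemize}

\end{document}
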